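# Running Viral Advertising Backward: Learning User Utilities from Final Adopters in a Known Network

Claude

*Autonomous unpublished manuscript*

**Abstract** Budget allocation for viral advertising relies on utility functions, which give the probability that a user accepts an incentive. Records of past campaigns may show only the offers and the final adopters, so that acceptances are mixed with adoptions caused by friends. We study such records on an arbitrary known directed network under the triggering model, which includes Independent Cascade and Linear Threshold. First, when the acceptance probabilities are known, the hidden history of a campaign can be sampled exactly from its posterior in linear expected time, averaged over the campaign's outcome. Second, the likelihood of every complete list of adopters is log-concave in the acceptance hazards, and the same sampler estimates its gradient. This yields a polynomial-time learner for unknown nondecreasing utilities. From $\tilde O(n^{3/2}/\varepsilon^3)$ independent campaigns on $n$ users, with offers drawn from any fixed distribution, it predicts the outcome of a new campaign from that distribution with expected total variation error $\varepsilon$. Up to logarithmic factors, this many campaigns are needed in the worst case even when utilities are concave and acceptances are visible. Finally, for a discretized budget, we obtain a $1-1/e$ fraction of the best spread that a history of given length can certify user by user. This uses polynomially more records and has an arbitrarily small additive loss.

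**Keywords** social network, viral advertising, utility learning, exact sampling, log-concavity

## 1 Introduction

A viral advertising campaign has two phases. The advertiser offers incentives, and some users accept them. These initial adopters then pass the advertisement along social links. Zhang *et al.* [1] describe the first phase by a utility function $F_i$: user $i$ accepts an offer $b_i$ with probability $F_i(b_i)$. They show how to allocate a budget when the network and the utilities are given. Their first question for future work is how to learn the utilities from historical data.

If every acceptance is recorded, this is a separate regression problem for each user. A sales record, however, may tell us only who adopted in the end. An adopter may have responded to the incentive or to a friend, whose own adoption is just as ambiguous. Directed cycles leave no order in which to resolve these questions, and past offers may be strongly correlated across users. Even evaluating the likelihood of one record is #P-hard, since it contains all-terminal network reliability [2].

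In this paper, we show that the problem is nevertheless tractable on every known network. The key is to run a campaign backward. We guess the random choices of the adopters and redraw those of any minimal group whose adoption has no outside cause. This procedure, known as cluster popping, can take exponential time on a directed graph. We prove that *on the outcome of a campaign, it draws each user's choices at most once in expectation*. Moreover, a user's number of draws minus one is an unbiased estimate of a partial derivative of the log-likelihood, which is concave in suitable coordinates. We can therefore learn by raising the utilities of users who are drawn too often and lowering the others.

### 1.1 Our Results

All positive results assume a known triggering model, independent acceptances and a complete list of final adopters. They place no condition on degrees, cycles or edge probabilities.

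- For known acceptance probabilities, we sample the initial adopters and the whole cascade exactly from their posterior. The expected time, averaged over the outcome, is linear in the size of the network (Theorem 1).

- We show that the likelihood is log-concave in the hazards $-\ln(1-F_i(b_i))$, and that the sampler estimates its gradient (Theorem 2).

- From $\tilde O(n^{3/2}/\varepsilon^3)$ independent, identically distributed campaigns, we compute in expected polynomial time nondecreasing utilities with expected prediction error at most $\varepsilon$ (Theorem 4). A lower bound of $\Omega(n^{3/2}/\varepsilon^3)$ holds even with visible acceptances (Theorem 3). Hiding the acceptances thus costs at most logarithmic factors in the worst case.

- For a discretized budget, we compute an allocation that is within $1-1/e$, up to a small additive loss, of the optimum for the largest utilities that any statistical test could certify individually from $T_0$ campaigns. Our time and sample size are polynomial in $T_0$ and the other parameters (Theorem 5).

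### 1.2 Related Work

Kempe *et al.* [3] introduced the triggering model. Allocation with known probabilistic responses was studied in [1, 4, 5]. Work on learning from cascades has mostly concerned the edges. Netrapalli and Sanghavi [6] and Zhang *et al.* [7] use activation times. Without times, Amin *et al.* [8] learn trees, and Hoffmann and Caramanis [9] recover the structure of trees and bounded-degree graphs. Narasimhan *et al.* [10] bound the sample complexity when the initial and final sets are both visible, but their estimator solves a nonconvex problem. In our setting the edges are known, while the initial set is hidden and its law changes with the offers.

A second line of work infers the origin of a single cascade. Its methods include rumor centrality, which is exact on regular trees [11], belief propagation [12], and sampling Steiner trees by cycle popping [13]. We are not aware of an earlier exact sampler for the Independent Cascade posterior with a linear average-time guarantee on all directed networks.

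Our sampler is the cluster popping algorithm of Gorodezky and Pak [14], which generalizes Wilson's algorithm [15]. They showed that it can take exponential time on directed graphs. Guo and Jerrum [16] proved a polynomial bound for bidirected graphs using partial rejection sampling [17]. Guo and He [18] sharpened that bound and gave the depth-first implementation used below. Lemma 1 is the standard stack argument from this literature. Its series identity is of Cartier–Foata type, and formulas for the expected number of redraws on a fixed instance are known [17–19]. What we add is the bound averaged over cascade outcomes, the use of the series as a convex likelihood model, and the resulting learning and allocation theorems.

### 1.3 Organization

Section 2 sets up the model. Section 3 analyzes the sampler and the likelihood. Section 4 gives the bounds for learning, and Section 5 applies them to budget allocation. Section 6 concludes.

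## 2 System Model

The network is a directed graph $\mathcal G=(\mathcal N,\mathcal E)$ with $n$ users, and $d_i$ is the indegree of user $i$. Real arithmetic and biased coin flips take unit time.

### 2.1 Utility Model

User $i$ has a nondecreasing utility function $F_i:[0,\infty)\to[0,1]$. This includes the concave functions of [1]. Under an allocation $b=(b_1,\dots,b_n)$, the acceptance indicators $X_i$ are independent, and $X_i=1$ with probability $x_i=F_i(b_i)$. We write $x=F(b)$ and call $h_i=-\ln(1-x_i)$ the *hazard* of user $i$.

### 2.2 Information Diffusion Model

**Triggering Model.** Each user $i$ draws a set $W_i$ of in-neighbors from a known distribution, independently of all other choices. The users with $X_i=1$ are active at the start. Any other user becomes active one step after the first member of $W_i$ does.

In the Independent Cascade (IC) model, each in-neighbor joins $W_i$ independently. In the Linear Threshold (LT) model, $|W_i|\le1$ [3]. We assume that drawing $W_i$ takes $O(1+d_i)$ time, as it does in both cases.

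We call $\omega_i=(X_i,W_i)$ the *card* of user $i$. Let $P_x(A)$ be the probability that the final active set is $A$. The cards of the users in $A$ determine the initial adopters, all activation times and all links that carried the advertisement.

**Properties.** Fix $A$ and cards $\omega=(\omega_i)_{i\in A}$. A nonempty set $K\subseteq A$ is *closed* if
$$X_i=0\quad\text{and}\quad W_i\cap A\subseteq K\qquad\text{for every }i\in K.$$
A *knot* is a minimal closed set. We call $\omega$ *good* if it has no knot. Let $Z_A(x)$ be the probability that independently drawn cards on $A$ are good.

**Claim 1.** *The following hold.*

1. *Whether $K$ is a knot depends only on the cards of $K$. Distinct knots of one configuration are disjoint.*
2. *With $q(A)=\prod_{i\notin A}\Pr[W_i\cap A=\emptyset]$,*
$$P_x(A)=q(A)\,Z_A(x)\prod_{i\notin A}(1-x_i).\tag{1}$$
3. *Given that the final set is $A$, its cards are distributed as independent cards conditioned on being good.*

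*Proof.* Closedness of $K$ and of its subsets depends only on the cards of $K$. A nonempty intersection of closed sets is closed, so two knots that meet are equal.

If the final set is $A$, every $i\notin A$ has $X_i=0$ and $W_i\cap A=\emptyset$. Under this condition, the cascade stays inside $A$. No member of a closed set becomes active. Conversely, if some members of $A$ remain inactive, they form a closed set. Hence the final set is $A$ exactly when the condition holds and the cards on $A$ are good. These two events involve disjoint sets of cards, which gives the last two statements. □

### 2.3 Problem Formulation

We observe $T$ independent records $(b^t,A^t)$. The allocation $b^t$ comes from an arbitrary unknown distribution $\mathcal Q$, and $A^t$ has law $P_{F(b^t)}$.

The records need not identify $F$. For example, two users who always receive equal offers and always activate each other cannot be told apart. We therefore measure an estimate $\hat F$ by its prediction error
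$$\operatorname{err}(\hat F)=\mathbb E_{b\sim\mathcal Q}\;d_{\rm TV}\big(P_{F(b)},P_{\hat F(b)}\big).$$
Section 5 then turns to maximizing the spread $f_F(b)$, the expected number of final adopters. Table 1 collects the notation.

**Table 1.** Notations

| Symbol | Description |
|---|---|
| $x_i,\ h_i$ | Acceptance probability and hazard, with $x_i=1-e^{-h_i}$ |
| $\omega_i=(X_i,W_i)$ | Card of user $i$ |
| $P_x(A)$ | Probability that the final set is $A$ |
| $Z_A(x)$ | Probability that the cards on $A$ are good |
| $D_i$ | Number of cards drawn for user $i$ by Algorithm 1 |
| $\mathcal Q,\ T$ | Distribution of past allocations and number of records |
| $f_F(b)$ | Spread of allocation $b$ under utilities $F$ |

## 3 Exact Traceback of a Campaign

In this section the vector $x$ is given. We first describe the law of the sampler, then bound its running time, and finally relate it to the likelihood.

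### 3.1 Traceback Algorithm

**Algorithm.** A knot is a group whose adoption the current cards fail to explain. Algorithm 1 redraws knots until none is left. Let $D_i$ be the number of cards it draws for user $i$, with $D_i=0$ for $i\notin A$.

**Algorithm 1.** *Traceback* (cluster popping [14])

```
input: final set A, acceptance probabilities x
Draw a card for every user in A;
while there is a knot K do
    Draw a new card for every user in K;
end
Return the current cards and the counts D
```

**Analysis.** The output and the counts have a simple joint law.

**Lemma 1.** *There are numbers $c_\nu\ge0$, indexed by $\nu\in\mathbb Z_{\ge0}^A$ and independent of $x$, with the following property. If $Z_A(x)>0$, Algorithm 1 stops almost surely, and for every good $\omega$,*
$$\Pr\big[\text{output}=\omega,\ D_i=\nu_i+1\ \ \forall i\in A\big]=\Pr\nolimits_x[\omega]\;c_\nu\prod_{i\in A}(1-x_i)^{\nu_i}.\tag{2}$$
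*Consequently,*
$$\frac1{Z_A(x)}=\sum_\nu c_\nu\prod_{i\in A}(1-x_i)^{\nu_i}.\tag{3}$$

*Proof.* Give each user an infinite stack of independent cards. Redrawing a knot *pops* the top card of each member. A sequence of pops is *legal* if every popped set is a knot at that moment.

*Termination.* Fix a good configuration $\omega^*$ of positive probability, and order $A$ by activation time under $\omega^*$. Almost surely, each stack $i$ contains $\omega_i^*$ infinitely often. Suppose the algorithm never stops, and let $i$ be the first user in this order who is popped infinitely often. After the last pop of any earlier user, $\omega_i^*$ eventually reaches the top of stack $i$. This card either has $X_i=1$ or names an earlier user, who then belongs to every closed set containing $i$. Thus $i$ is never popped again, a contradiction.

*Independence of the order.* Let $K_1,\dots,K_r$ be a legal sequence ending in a good configuration, and let $K$ be a knot at the start. Some $K_j$ meets $K$, since otherwise $K$ would survive. For the first such $j$, the set $K$ is still a knot, so $K_j=K$ by Claim 1. The preceding sets are disjoint from $K$. Moving $K_j$ to the front therefore preserves legality and the final state. By induction on $r$, every order of popping ends with the same counts.

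*The joint law.* Let $E_\nu$ be the event that some legal sequence removes exactly $\nu_i$ cards from each stack $i$. By Claim 1, it depends only on those cards. It requires all their acceptance bits to be zero, together with a condition on their triggering sets. Hence $\Pr[E_\nu]=c_\nu\prod_i(1-x_i)^{\nu_i}$, with $c_\nu$ independent of $x$.

By independence of the order, the event in (2) occurs exactly when $E_\nu$ holds and the next cards form $\omega$. These events are independent, which proves (2). Summing over $\nu$ and good $\omega$ gives (3). □

### 3.2 How Many Cards Are Drawn

Let $x^{(i)}$ be the vector $x$ with its $i$-th coordinate replaced by $1$.

**Lemma 2.** *If $Z_A(x)>0$ and $i\in A$, then $D_i$ is geometric on $\{1,2,\dots\}$ with success probability*
$$p_i=\frac{Z_A(x)}{Z_A(x^{(i)})}\ \ge\ x_i.$$

*Proof.* Write $Z=Z_A(x)$ and $Z'=Z_A(x^{(i)})$. The function $Z_A$ is affine and nondecreasing in $x_i$. Multiplying $1-x_i$ by $s\in[0,1]$ therefore changes its value to $Z'-s(Z'-Z)>0$. Applying (2) at $x$ and (3) at the changed vector gives
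$$\mathbb E\,s^{D_i-1}=\frac{Z}{Z'-s(Z'-Z)}=\frac{p_i}{1-s(1-p_i)}.$$
This is the stated geometric law. Conditioning on $X_i$ gives $Z\ge x_iZ'$. □

**Theorem 1.** *For every triggering model and every $x\in[0,1]^n$, the following hold.*

1. *If $P_x(A)>0$, Algorithm 1 returns an exact sample of the cards on $A$, conditioned on the final set being $A$.*
2. *If $A$ is drawn from $P_x$, then $\mathbb E D_i\le1$ for every user, and the expected running time is $O(n+|\mathcal E|)$.*
3. *If $\min_i x_i>0$, the expected running time is $O\big((n+|\mathcal E|)/\min_i x_i\big)$ for every fixed $A$.*

*Proof.* Summing (2) over $\nu$ shows that a good $\omega$ is returned with probability $\Pr_x[\omega]/Z_A(x)$. This is the posterior by Claim 1.

For $i\in A$, changing $x_i$ affects only the factor $Z_A$ in (1). By Lemma 2, the expected number of draws is therefore a likelihood ratio:
$$\mathbb E[D_i\mid A]=\frac{P_{x^{(i)}}(A)}{P_x(A)}.$$
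Averaging over $A$ cancels the denominator:
$$\mathbb E D_i=\sum_{A\ni i,\ P_x(A)>0}P_{x^{(i)}}(A)\le1.$$
Lemma 2 also gives $\mathbb E[D_i\mid A]\le1/x_i$. Both time bounds now follow if the algorithm can be run in time $O(n+\sum_iD_i(1+d_i))$.

For this we use Tarjan's search for strongly connected components, as in [18]. The search follows the arcs from $i$ to $W_i\cap A$ and reads a card when it enters its user. We mark a user as *explained* once we find a path of such arcs to an acceptance. Explained users lie in no closed set and are never popped. Start a search at any unexplained user, and interrupt it in two cases.

- The search meets an acceptance or an explained user. Every user on Tarjan's stack has a path to the current user. We mark them all as explained and start a new search.
- The search completes a strongly connected component $K$. Since no completed component is retained, no arc leaves $K$, so $K$ is a knot. We pop it and mark its members unvisited. The search is now in the state it had just before entering the root of $K$, and it enters that root again.

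Each card is scanned at most once and is placed on Tarjan's stack once. This proves the required bound. □

### 3.3 Log-Concavity of the Likelihood

Fix $A$ with $q(A)>0$. Every observed set satisfies this almost surely. For $h\in(0,\infty)^n$, put $x_i=1-e^{-h_i}$ and $\ell_A(h)=-\ln P_x(A)$.

**Theorem 2.** *The function $\ell_A$ is convex. For the counts $D$ of Algorithm 1 on input $(A,x)$,*
$$\nabla\ell_A(h)=\mathbf 1-\mathbb E D,\qquad \nabla^2\ell_A(h)=\operatorname{Cov}(D),\qquad \frac{\partial^2\ell_A}{\partial h_i^2}\le\frac1{h_i^2}.$$

*Proof.* By (1) and (3),
$$\ell_A(h)=\ln\sum_\nu c_\nu e^{-\sum_{i\in A}\nu_ih_i}+\sum_{i\notin A}h_i-\ln q(A).$$
The series converges throughout the open orthant, so it can be differentiated term by term. By (2), its normalized terms are the law of $(D_i-1)_{i\in A}$. This gives the gradient and the Hessian, and a covariance matrix is positive semidefinite. Finally, for $i\in A$, Lemma 2 gives
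$$\operatorname{Var}(D_i)=\frac{1-p_i}{p_i^2}\le\frac{e^{-h_i}}{(1-e^{-h_i})^2}=\frac1{4\sinh^2(h_i/2)}\le\frac1{h_i^2}.\qquad\square$$

### 3.4 Extensions

Theorem 1 also covers a fixed number of hidden sources. The case $k=1$ below is Bayesian source detection from the final set.

**Corollary 1.** *Suppose the initial adopters form a uniformly random set of known size $k\ge1$. Their posterior given the final set can be sampled exactly in expected time $O(\sqrt k\,(n+|\mathcal E|))$, averaged over the outcome.*

*Proof.* Put $x_i=k/n$ for all $i$, and let $C$ be the event that exactly $k$ users accept. Repeat Algorithm 1 until its output satisfies $C$. If one run has expected cost $\tau(A)$, the repetitions have expected cost $\tau(A)/\Pr[C\mid A]$. Averaging with weights $\Pr[A\mid C]$ gives at most $\sum_AP_x(A)\tau(A)/\Pr[C]$. Stirling's formula gives $\Pr[C]=\Omega(k^{-1/2})$. □

**Remark.** Zhang *et al.* [1] also suggest rewarding users according to their contribution to a cascade. When $x$ is known, any such rule can be applied to the sampled history. The final set and the rewards then have the same joint law as if the true history had been observed.

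## 4 Near-Optimal Utility Learning

We now let the utilities be unknown. We begin with two limits on learning, and then present an algorithm that matches the first up to logarithmic factors.

### 4.1 Hardness

**Theorem 3.** *Let $\varepsilon\le1/600$. On the network without edges, there is a distribution $\mathcal Q$ for which any learner with expected error at most $\varepsilon$ for all nondecreasing concave utilities needs $\Omega(n^{3/2}/\varepsilon^3)$ records.*

*Proof.* Without edges, the final set is the set of acceptances. We use Assouad's method [20].

First suppose that $x$ and $x'$ differ by $\pm\Delta$ in $d\ge1$ coordinates and agree elsewhere, where $\Delta^2d\le3/4$. We claim that
$$d_{\rm TV}(P_x,P_{x'})\ge\Delta\sqrt d/8.\tag{4}$$
Put $Y=d^{-1/2}\sum_i\operatorname{sign}(x_i'-x_i)(X_i-x_i)$, and change $x$ into $x'$ one coordinate at a time. At each step, the sum $Y'$ that omits the current coordinate has second moment at most $1/4+\Delta^2d\le1$. By the mean value theorem, the step raises $\mathbb E\sin(Y/2)$ by $\frac{\Delta}{2\sqrt d}\mathbb E\cos(\xi/2)$, where $|\xi-Y'|\le1$. Since $\mathbb E\xi^2\le4$, we have $\mathbb E\cos(\xi/2)\ge1/2$. The total increase is at least $\Delta\sqrt d/4$, which proves (4).

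Now let $M=\lfloor\sqrt n/(600\varepsilon)\rfloor$ and $\Delta=1/(8M)$, so that $\Delta\sqrt n\le1/4$. Under $\mathcal Q$, a level $j\in\{1,\dots,M\}$ is chosen uniformly and everyone is offered $3^j$. For independent uniform bits $\sigma_{ij}$, set
$$F_i(0)=0,\qquad F_i(3^j)=\tfrac14+(2j+\sigma_{ij})\Delta.$$
Interpolate linearly, and keep $F_i$ constant after $3^M$. The first slope is at least $1/12$, and the second is at most $1/16$. Between consecutive levels, the increments lie in $[\Delta,3\Delta]$ while the interval lengths triple. Thus $F_i$ is nondecreasing and concave.

All acceptance probabilities lie in $[1/4,5/8]$. Flipping one bit therefore changes the law of the records by a Kullback–Leibler divergence of at most $(T/M)(16\Delta^2/3)=T/(12M^3)$. If $T\le6M^3$, Pinsker's inequality shows that any guess of a given bit is wrong with probability at least $1/4$.

At each level, guess the bits whose product law is closest to the learner's prediction. If $d$ of them are wrong, (4) and the triangle inequality bound the prediction error at that level below by $\Delta d/(16\sqrt n)$. The expected error is thus at least $\Delta\sqrt n/64>\varepsilon$. □

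The complete list of adopters also matters. The next reduction adapts one of Feldman and Kothari [21]. Its conclusion would resolve a long-standing problem in learning theory.

**Proposition 1.** *Suppose each record shows only the allocation and the status of one user $v$. If the adoption probability of $v$ can be learned to mean absolute error $\varepsilon$ in time $\operatorname{poly}(n,1/\varepsilon)$, for all known acyclic IC networks, concave utilities and distributions $\mathcal Q$, then decision trees are PAC learnable in polynomial time under every distribution.*

*Proof.* Let $\phi$ be a decision tree with at most $s\ge2$ leaves. Negate its accepting paths, and pad with always-true clauses to obtain clauses $C_1,\dots,C_s$. An input $a$ satisfies exactly $s-\phi(a)$ of them.

For each index $j$ and each literal $l$, create a user $(j,l)$ with an edge of probability $1$ to a hub $j$. Each hub has an edge of probability $1/s$ to $v$. This network does not depend on $\phi$. Give $(j,l)$ the utility $\min\{b,1\}$ if $l\in C_j$, and give all other users utility zero.

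On input $a$, offer one unit to each $(j,l)$ with $l$ true. Then $v$ stays inactive with probability $(1-1/s)^{s-\phi(a)}$, so a labeled example lets us simulate a record. The two possible probabilities differ by at least $1/(es)$. Thresholding the prediction at their midpoint gives classification error at most $2es\varepsilon$. □

### 4.2 UtilityFit Algorithm

**Algorithm.** For $\varepsilon\in(0,1/2]$, set
$$\gamma=\frac{\varepsilon^2}{32n},\qquad \kappa=\frac{\varepsilon}{\sqrt n},\qquad a_j=\gamma(1+\kappa)^j.$$
Let $J$ be the least integer with $a_J\ge\ln(1/\gamma)$, and put $\Gamma=a_J$. Then $J=O(\sqrt n\,\varepsilon^{-1}\log(n/\varepsilon))$ and $\Gamma\le2\ln(1/\gamma)$.

From now on, a hazard is a function of the offer. Let $\mathcal K$ consist of the tuples of nondecreasing, right-continuous step functions $h_i:[0,\infty)\to[\gamma,\Gamma]$ that equal $\gamma$ below the smallest recorded offer to $i$ and jump only at recorded offers to $i$. We identify a tuple with its values at those offers. Then $\mathcal K$ is a polytope of Euclidean diameter at most $\Lambda=\Gamma\sqrt{nT}$. Projection onto it is isotonic regression followed by clipping, done separately for each user.

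Define
$$L(h)=\frac1T\sum_{t=1}^T\ell_{A^t}\big(h(b^t)\big),\qquad \Phi(h)=L(h)+\lambda h_u(z).$$
Here $u$ is a user, $z$ is an offer and $\lambda\in[0,1]$. Learning uses $\lambda=0$, and the penalty is needed only in Section 5. By Theorem 2, $\Phi$ is convex. Put $G=2\sqrt n/\gamma$ and $R=\lceil(16\Lambda G/\varepsilon^2)^2\rceil$.

**Algorithm 2.** *UtilityFit*

```
input: records (b^t, A^t), accuracy ε, penalty (λ, u, z)
h ← any point of 𝒦;
for r ← 1 to R do
    Store h and choose a record t uniformly at random;
    D ← counts of Traceback(A^t, 1 − exp(−h(b^t)));
    w ← vector with entry 1 − D_i at (i, b_i^t), zero elsewhere;
    Add the gradient of λ·h_u(z) to w;
    h ← projection of h − (Λ/(G√R))·w onto 𝒦;
end
h ← average of the stored points;
foreach user i do
    Draw one uniform U_i in (0,1);
    Form g_i by rounding every value y ∈ [a_j, a_(j+1)] of h_i
      up if U_i < (y − a_j)/(a_(j+1) − a_j), and down otherwise;
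end
Return g and the utilities 1 − exp(−g)
```

**Analysis.** We first bound the optimization error, including the loss from rounding.

**Lemma 3.** *For fixed records, $g\in\mathcal K$ and $\mathbb E\,\Phi(g)-\min_{\mathcal K}\Phi\le3\varepsilon^2/16$.*

*Proof.* By Theorem 2, $w$ is an unbiased estimate of $\nabla\Phi(h)$. For $i\in A^t$, the variable $D_i-1$ has mean at most $1/(e^\gamma-1)\le1/\gamma$ and variance at most $1/\gamma^2$. Hence $\mathbb E\|w\|^2\le(\sqrt{2n}/\gamma+1)^2\le G^2$.

For a convex function on a convex set of diameter at most $\Lambda$, projected stochastic gradient descent with this moment bound and step size has expected error at most $\Lambda G/\sqrt R$ at the average iterate [22]. This is at most $\varepsilon^2/16$.

For fixed $U_i$, rounding is a nondecreasing map that fixes every $a_j$. Thus $g\in\mathcal K$. Rounding is unbiased, so it preserves the expected penalty. Within one record, the $n$ hazards are rounded independently, and we may replace them one at a time. A value in $[a,(1+\kappa)a]$ acquires variance at most $\kappa^2a^2/4$. By Theorem 2, the second derivative on that interval is at most $1/a^2$. Taylor's theorem bounds the expected loss by $\kappa^2/8$ per user, or $\varepsilon^2/8$ in total. □

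**Time Complexity.** All hazards are at least $\gamma$. By Theorem 1, each call to Traceback takes expected time $O((n+|\mathcal E|)/\gamma)$, however far $h$ is from the truth. The total expected time is polynomial in $n$, $T$ and $1/\varepsilon$.

### 4.3 How to Choose $T$

Rounding leaves each function with at most $J$ jumps, so the output has a short description. The value of a second-order rounding loss is familiar from online isotonic regression [23]. We pass from likelihood to Hellinger distance by the argument of Barron and Cover [24].

Choose $T$ so that
$$T\ge 8nJ\ln(T+2)/\varepsilon^2.\tag{5}$$
For a tuple $g$ of hazard functions, write $F^g=1-e^{-g}$ and
$$H(g)=1-\mathbb E_{b\sim\mathcal Q}\sum_A\sqrt{P_{F(b)}(A)\,P_{F^g(b)}(A)}.$$
This is the squared Hellinger distance between the laws of one record under $F$ and $F^g$. The laws of $k$ independent records are therefore at total variation distance at most $\sqrt{2kH(g)}$. In particular, $\operatorname{err}(F^g)\le\sqrt{2H(g)}$.

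Let $h^\circ$ be the true hazard functions clipped to $[\gamma,\Gamma]$.

**Lemma 4.** *Under (5), the output of Algorithm 2 satisfies*
$$H(g)+\lambda g_u(z)\le\lambda h_u^\circ(z)+\Theta$$
*for a random variable $\Theta\ge0$ with $\mathbb E\Theta\le\varepsilon^2/2$.*

*Proof.* Let $L^*=-\frac1T\sum_t\ln P_{F(b^t)}(A^t)$.

*Generalization.* A *description* $I$ assigns to each pair $(i,j)$, $1\le j\le J$, either a record index $t$ or the symbol $\infty$. The corresponding threshold is $b_i^t$ or $\infty$. Define $g_i^I(y)=a_k$, where $k$ is the number of thresholds of user $i$ that are at most $y$. There are $(T+1)^{nJ}$ descriptions, and every possible output equals some $g^I$.

Fix $I$ and condition on the allocations of the records it names. This fixes $g^I$. Consider
$$e^{-\frac T2(L(g^I)-L^*)}=\prod_{t=1}^T\sqrt{\frac{P_{F^{g^I}(b^t)}(A^t)}{P_{F(b^t)}(A^t)}}.$$
The factors are conditionally independent. Each named record contributes expectation at most $1$. Each of the other records, of which there are at least $T-nJ\ge T/2$, contributes expectation $1-H(g^I)$. Consequently,
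$$\mathbb E\exp\Big(\tfrac T2\big(H(g^I)-L(g^I)+L^*\big)\Big)\le1.$$
Let $\Xi$ be the maximum of $0$ and all the quantities $H(g^I)-L(g^I)+L^*$. Summing over descriptions gives $\mathbb E e^{T\Xi/2}\le(T+2)^{nJ}$. By Jensen's inequality and (5), $\mathbb E\Xi\le\varepsilon^2/4$.

*Clipping.* Each value of each $X_i$ keeps at least a $1-\gamma$ fraction of its probability under clipping. Each final set therefore keeps at least a $(1-\gamma)^n$ fraction, and
$$L(h^\circ)\le L^*+2n\gamma=L^*+\varepsilon^2/16.$$
The member of $\mathcal K$ that agrees with $h^\circ$ at the recorded offers is nowhere larger than $h^\circ$. Hence
$$\min_{\mathcal K}\Phi\le L^*+\varepsilon^2/16+\lambda h_u^\circ(z).$$

*Combination.* We have $H(g)+\lambda g_u(z)\le\Xi+\Phi(g)-L^*$. The claim thus holds with
$$\Theta=\Xi+\Big(\Phi(g)-\min_{\mathcal K}\Phi\Big)+\varepsilon^2/16.$$
By Lemma 3, $\mathbb E\Theta\le(1/4+3/16+1/16)\varepsilon^2=\varepsilon^2/2$. □

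**Theorem 4.** *For every known triggering model, every distribution $\mathcal Q$, all nondecreasing utilities and $\varepsilon\in(0,1/2]$, Algorithm 2 with $\lambda=0$ uses*
$$T=O\big(n^{3/2}\varepsilon^{-3}\log^2(n/\varepsilon)\big)$$
*independent records and expected time $\operatorname{poly}(n,1/\varepsilon)$. It returns nondecreasing utilities $\hat F$ with $\mathbb E\operatorname{err}(\hat F)\le\varepsilon$.*

*Proof.* A value of $T$ of this order satisfies (5). Lemma 4 and Jensen's inequality give $\mathbb E\operatorname{err}(\hat F)\le\sqrt{2\,\mathbb EH(g)}\le\varepsilon$. □

The returned utilities are step functions, even when the true ones are concave.

## 5 Budget Allocation from Past Campaigns

We use the discrete setting of [1]. A budget $B$ is divided into $m$ equal pieces, and $\mathcal B$ is the set of allocations of at most $m$ pieces.

No algorithm can always compete with the true optimum, because the history may contain no information about the best users. We therefore compare with what the history can establish about each user.

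**Definition 1.** *Fix $T_0$. A number $v\in[0,1]$ is* certifiable *for user $i$ and offer $z$ if some test on $T_0$ records accepts with probability at least $2/3$ under the true utilities, and with probability at most $1/3$ under all nondecreasing utilities $F'$ with $F_i'(z)<v$. Let $\underline F_i(z)$ be the supremum of the certifiable numbers.*

The test may know $\mathcal Q$ and have unlimited computing power. The number $0$ is always certifiable, and $\underline F\le F$. Our algorithm follows the pessimism principle of offline decision making [25]. Convexity is what makes the pessimistic estimates computable here.

**Theorem 5.** *For every known triggering model, every $\mathcal Q$ and all nondecreasing utilities, there is an algorithm, independent of $\mathcal Q$ and $F$, that returns $\hat b\in\mathcal B$ satisfying*
$$f_F(\hat b)\ge(1-1/e)\max_{b\in\mathcal B}f_{\underline F}(b)-\varepsilon$$
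*with probability at least $1-\delta$. Its number of records and expected time are polynomial in $n,m,T_0,1/\varepsilon$ and $1/\delta$.*

*Proof.* Let $\eta$ be a small accuracy parameter, with corresponding values $\gamma$ and $\Gamma$, and put $\theta=n(m+1)\eta^2/\delta$. Since $\Gamma=O(\log(n/\eta))$, an inverse-polynomial $\eta$ satisfies
$$\eta\Gamma+\theta<\frac1{18T_0},\qquad \gamma+\frac\theta\eta\le\frac{\varepsilon}{2n^2}.$$

For every user $u$ and every $z\in\{0,B/m,\dots,B\}$, run Algorithm 2 with accuracy $\eta$ and penalty $(\eta,u,z)$. From its output $g$, retain the number $y_{u,z}=F_u^g(z)$. By Markov's inequality, with probability at least $1-\delta/2$ every run has $\Theta\le\theta$. Assume this event.

Lemma 4 gives $g_u(z)\le h_u^\circ(z)+\theta/\eta$. Clipping raises a hazard by at most $\gamma$, so
$$y_{u,z}\le F_u(z)+\varepsilon/(2n^2).$$

The same lemma gives $H(g)\le\eta\Gamma+\theta<1/(18T_0)$. The laws of $T_0$ records under $F$ and $F^g$ are thus at distance less than $1/3$. Every test in Definition 1 accepts under $F^g$ with probability greater than $1/3$. It follows that $y_{u,z}\ge\underline F_u(z)$.

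Set $\hat F_u(z)=\max_{z'\le z}y_{u,z'}$. These functions are nondecreasing and satisfy $\underline F\le\hat F\le F+\varepsilon/(2n^2)$ on the grid. Raising one acceptance probability by $\alpha$ raises the spread by between $0$ and $n\alpha$. Therefore,
$$f_{\underline F}(b)\le f_{\hat F}(b)\le f_F(b)+\varepsilon/2\qquad\text{for all }b\in\mathcal B.\tag{6}$$

It remains to optimize $f_{\hat F}$. For fixed triggering sets, let $S_v$ be the set of users whose acceptance would activate $v$. The conditional spread is
$$\sum_v\Big(1-\prod_{i\in S_v}\big(1-\hat F_i(b_i)\big)\Big).$$
Let $\tilde f$ be its average over polynomially many independent samples. By Hoeffding's inequality and $|\mathcal B|\le(m+1)^n$, we have $|\tilde f-f_{\hat F}|\le\varepsilon/4$ on $\mathcal B$ with probability at least $1-\delta/2$.

A product of nonnegative, nonincreasing functions of separate coordinates is supermodular. Thus $\tilde f$ is nonnegative, monotone and submodular on the integer lattice. Soma *et al.* [5] give a $(1-1/e)$-approximation for maximizing such a function under an integer budget $m$, using $\operatorname{poly}(n,m)$ evaluations. Applying it to $\tilde f$ and using (6) proves the theorem. □

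**Corollary 2.** *Let $b\in\mathcal B$. Suppose that for each $i$, some estimator determines $F_i(b_i)$ within $\alpha$ from $T_0$ records with probability at least $2/3$, for all nondecreasing utilities. Then, on the event of Theorem 5,*
$$f_F(\hat b)\ge(1-1/e)f_F(b)-2n^2\alpha-\varepsilon.$$

*Proof.* The test that accepts when the estimate is at least $F_i(b_i)-\alpha$ shows that $\underline F_i(b_i)\ge F_i(b_i)-2\alpha$. Hence $f_{\underline F}(b)\ge f_F(b)-2n^2\alpha$. □

The history therefore needs to be informative only about the offers in one good allocation. The algorithm need not know which allocation that is, and those offers need never have appeared together.

## 6 Conclusions

We studied how to learn user utilities when past campaigns reveal only their offers and final adopters. On a known triggering network, a campaign with known acceptance probabilities can be traced back exactly in linear time on average. The counts produced by this procedure estimate the gradient of a convex objective. They give a polynomial-time learner with nearly optimal worst-case sample complexity, and an allocation algorithm that competes with all individually certifiable utilities.

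Two questions remain. First, our learner has a polynomial running time of high degree, and we have not evaluated it experimentally. Theorem 1 suggests that its steps may be much cheaper near the true parameters. Second, the analysis uses the fact that one member of a triggering set suffices for activation. We do not know whether general threshold models, where adoption may require several friends together, can also be traced back efficiently on average.
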